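# Conditioning Knockoffs on Risk Scores at the Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional feature selection asks which features are relevant to an outcome inside a given region of the feature space. The local knockoff procedure of Gimenez and Zou answers this when the region is a box. Many regions of interest are instead defined by scores built from the features being tested, such as the patients whose polygenic risk is below the median. We ask whether knockoffs can be conditioned on such a region, and how much data this costs. We give a procedure that turns any global knockoff sampler into a sampler for any region, with a finite-sample bound on the false discovery rate (FDR). For $n$ samples, $d$ features and a region defined by $N$ additive scores, it divides the effective sample size by a factor of order at most
$$\min\{\sqrt{d\log(eN)},\ \log(eN)\log(nd)\}.$$
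When $n$ exceeds a fixed power of $d$, this order is optimal in the worst case among all samplers that make the knockoff filter valid, exchangeable or not. The analysis rests on a strengthening of the noise stability theorems of Peres and Kane for intersections of half-spaces.

## 1. Introduction

Given features $X=(X_1,\dots,X_d)$ and a response $Y$, the knockoff procedure selects features with FDR control by comparing each $X_j$ with a synthetic control $\tilde X_j$ (Barber & Candès, 2015; Candès et al., 2018). Gimenez & Zou (2019) localized it to a ball for the sup norm. They remark that their local nulls make sense on a general region. They also argue that one should not restrict the data first, because knockoffs for the restricted distribution are generally intractable.

Genetics gives a reason to go beyond boxes. One may want to know which variants matter among people with a low polygenic score, or within a range of principal component scores. These regions depend on all the tested variants at once, so exchanging variants with their knockoffs can move a person out of the region.

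Existing methods do not settle this case. The local knockoff filter of Gablenz et al. (2026) works with contexts described by covariates. Barber & Candès (2019) treat selection on the response. The Metropolized sampler of Bates et al. (2021) applies to any density, but its cost is exponential in the treewidth of the dependence graph, and one dense score makes that graph complete. Beyond computation, it is unclear whether useful knockoffs for such a region exist at all.

**Our Contributions** We introduce *curtailed knockoffs*. They start from a global knockoff and reset its coordinates until the remaining swaps stay in the region. The stopping rule is a local swap in the sense of Gimenez and Zou, which gives FDR control on every region (Theorem 3.2). We bound how much of the knockoff survives, for every feature distribution (Theorem 3.3), and prove a matching bound for all samplers (Theorem 3.4).

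The main tool is Theorem 5.2. Draw a random $\rho$-fraction of the coordinates of a Boolean vector and sample those same coordinates $M$ times. The chance that the first sample lies in an intersection of $N$ half-spaces and some other sample does not is at most $2\sqrt{\rho\log(eN)\log M}$. For bounded $M$ this recovers the bounds of Peres (2004) for $N=1$ and Kane (2014) for general $N$. A union bound over their results loses a factor $M$, which is useless here because we need $M>n$. Related restriction lemmas treat a single polynomial threshold function (Kabanets et al., 2017), or Gaussian polytopes at a rate polynomial in the tolerance (De et al., 2023).

## 2. Regional Null Features and Knockoff Contrast

**Preliminaries** We observe $n$ i.i.d. copies of $(X,Y)$ and fix a version $p(\cdot\mid x)$ of the conditional law of $Y$. For $S\subset[d]$, the operation $\mathrm{swap}(S)$ exchanges $x_j$ and $\tilde x_j$ for all $j\in S$. A pair of random vectors is *exchangeable* if every swap preserves its law. A *global knockoff* is a vector $\tilde X$, independent of $Y$ given $X$, such that $[X,\tilde X]$ is exchangeable. We write $\mu$ for the uniform measure on a Boolean cube and $\Sigma_k$ for a sum of $k$ independent fair signs. The positive absolute constants $c,C$ may change from line to line.

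**Regional Null Features** Let $B\subset\mathbb R^d$ be a fixed region of positive probability.

**Definition 2.1.** Feature $j$ is *null on $B$*, written $j\in\mathcal H_0^B$, if $p(\cdot\mid x)=p(\cdot\mid x')$ whenever $x,x'\in B$ differ only in coordinate $j$. For a selected set $\hat{\mathcal S}$,
$$\mathrm{FDR}^B=\mathbb E\,\frac{|\hat{\mathcal S}\cap\mathcal H_0^B|}{1\vee|\hat{\mathcal S}|}.$$

When $B$ is a sup-norm ball of radius $r$, the set $\mathcal H_0^B$ contains the $r$-local nulls of Gimenez and Zou. A bound on $\mathrm{FDR}^B$ then implies the same bound on their local FDR.

**Definition 2.2.** An *$N$-score region* has the form
$$B=\Big\{x:\ \sum_{j=1}^d h_{ij}(x_j)\le t_i\ \text{ for } i=1,\dots,N\Big\},$$
where the $h_{ij}$ are arbitrary measurable functions. We set
$$L=\log(eN),\qquad \Lambda(M)=\min\{\sqrt{dL},\ L\log M\}\quad(1<M\le\infty).$$

**Contrast** Setting the knockoff equal to $X$ is always valid and never discovers anything. We therefore track how often a knockoff differs from the original.

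**Definition 2.3.** A *sampler on $B$* draws a vector $\hat X$ from each sample $X\in B$, independently across samples and without using the response. It is *$\delta$-exact* if the law of $[X,\hat X]$ given $X\in B$ is within total variation $\delta$ of an exchangeable law, and *exact* if $\delta=0$. Its *contrast* is
$$v_j=\mathbb P(X\in B,\ \hat X_j\ne X_j),\qquad \bar v=\frac1d\sum_j v_j .$$

Our benchmark is the contrast available when feature $j$ is tested alone. Let $X^{(j)}$ be $X$ with $X_j$ replaced by its global knockoff, and put
$$a_j=\mathbb P\big(X\in B,\ X^{(j)}\in B,\ \tilde X_j\neq X_j\big).$$
When we speak of the order of a loss, we treat $a_j$ and the target FDR level as constants.

## 3. Controlling Regional FDR Through Curtailed Knockoffs

We first recall the knockoff filter, then give our sampler and its guarantees, and finally show that no sampler improves on it.

### 3.1 The Knockoff Procedure

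From the samples in $B$ and their knockoffs, the analyst computes statistics $W_1,\dots,W_d$. Swapping column $j$ with its knockoff must change the sign of $W_j$ and leave the other statistics unchanged. At level $q$ the filter selects
$$\hat{\mathcal S}=\{j:W_j\ge\hat\tau\},\qquad \hat\tau=\min\Big\{t:\ \frac{1+\#\{j:W_j\le -t\}}{\#\{j:W_j\ge t\}}\le q\Big\},\tag{1}$$
where $t$ ranges over the nonzero $|W_j|$ and $\min\emptyset=\infty$.

We use the following guarantee (Candès et al., 2018, Lemma 3.3 and Theorem 3.4). If the law of the data is invariant under swapping any subset of a fixed set $H$, then
$$\mathbb E\,\frac{|\hat{\mathcal S}\cap H|}{1\vee|\hat{\mathcal S}|}\le q.\tag{2}$$

The next bound, proved in Appendix A.1, explains why we call $nv_j$ the effective sample size.

**Proposition 3.1.** *Let $X,\hat X\in\{\pm1\}^d$ and $Y=\langle\beta,X\rangle+\mathcal N(0,1)$. For any $\delta$-exact sampler and any statistics,*
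$$\mathbb P(j\in\hat{\mathcal S})\le \tfrac12+n\delta+\tfrac12|\beta_j|\sqrt{nv_j}.$$

**Why keeping both vectors in the region is not enough** Gimenez and Zou keep a sample when $X$ and $\tilde X$ both lie in $B$. For a box, this event is invariant under swaps. For a half-space it is not. Both $(1,-1,-1)$ and $(-1,1,-1)$ have negative sum, but swapping their second coordinates produces $(1,1,-1)$.

### 3.2 Curtailed Knockoffs

Our sampler resets knockoff coordinates in a random order, and stops once membership in $B$ appears to be decided. The name comes from curtailed tests in clinical trials (Lan et al., 1982). Resetting a coordinate is also how the sampler of Bates et al. (2021) handles a rejected proposal.

> **Algorithm 1: Feature Selection with Curtailed Knockoffs**
>
> **Input:** data, region $B$, level $q$, number of probes $R\in\{2,3,\dots\}\cup\{\infty\}$.
>
> **For** each sample with $X\in B$, independently:
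> 1. Draw a global knockoff $\tilde X$.
> 2. Draw i.i.d. uniform labels $U_1,\dots,U_d\in[0,1]$. For $0\le k\le d$, let $K_k$ be the $k$ features with the smallest labels.
> 3. Draw probes $V^1,\dots,V^R$. Each $V^l_j$ equals $X_j$ or $\tilde X_j$ according to an independent fair coin. If $R=\infty$, use all $2^d$ choices.
> 4. Say that $K_k$ *passes* if $(V^l_{K_k},X_{-K_k})\in B$ for all $l$. Let $K$ be the largest set that passes.
> 5. Set $\hat X_j=\tilde X_j$ for $j\in K$, and $\hat X_j=X_j$ otherwise.
>
> **Return** the set (1), computed from these samples and the knockoffs $\hat X$.

For an $N$-score region, steps 3 and 4 take $O(RNd)$ operations per sample. For $R=\infty$ they take only $O(Nd)$, because the worst probe for each score is found coordinate by coordinate.

**Theorem 3.2.** *For every feature distribution, global knockoff, region and response law, Algorithm 1 satisfies*
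$$\mathrm{FDR}^B\le q+\frac{2nd^2}{R}.$$
*Its sampler is $\delta$-exact with $\delta=d/(R\,\mathbb P(X\in B))$. In particular, it is exact when $R=\infty$.*

**Theorem 3.3.** *If $B$ is an $N$-score region, then for every feature distribution, every global knockoff and every $j$,*
$$v_j\ge\frac{a_j^3}{32\,\Lambda(R+1)}.$$

No independence of the features or regularity of the scores is assumed. For continuous features, the same proof applies if the two values in $v_j$ and $a_j$ are required to differ by more than a fixed amount.

### 3.3 Limits for All Samplers

The next result covers every sampler with values in $\{\pm1\}^d$, whatever its running time. Part (b) does not assume any form of exchangeability.

**Theorem 3.4.** *Let $X$ be uniform on $\{\pm1\}^d$ and let $L\le cd$. There is an $N$-score region with $\mu(B)\ge3/4$ on which the following hold.*

*(a) For $0\le\delta<1$, every $\delta$-exact sampler has*
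$$\bar v\le \frac{C}{\Lambda(1/\delta)}+C\delta^{c}.$$

*(b) Let $q\le1/3$ and $n\ge d^{C}$. Suppose a sampler gives $\mathrm{FDR}^B\le5q/4$ for the filter (1), for all statistics and all response laws. Then*
$$\bar v\le \frac{C}{\Lambda(n)}+\frac1{qd}.$$

On this region, an independent copy of $X$ is a global knockoff with $a_j\ge1/4$ for every $j$. Apply Theorems 3.2 and 3.3 with $R=\infty$ and with $R=\lceil8nd^2/q\rceil$. For fixed $q$, the best possible contrast therefore has the following order, and curtailment attains it.

| Requirement on the sampler | Optimal order of $\bar v$ |
|---|---|
| Exact exchangeability | $1/\sqrt{dL}$ |
| $\mathrm{FDR}^B\le 5q/4$, with $n\ge d^C$ | $1/\min\{\sqrt{dL},\,L\log n\}$ |

## 4. A Worked Example

We report no simulations, and instead solve one case exactly. The starting point is a constraint that holds for every feature distribution.

**Proposition 4.1.** *Suppose $\sum_jh_j(x_j)\le t$ on $B$, and each $h_j(X_j)$ is integrable. Every exact sampler satisfies*
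$$\sum_j\mathbb E\big[\,|h_j(X_j)-h_j(\hat X_j)|\ \big|\ X\in B\big]\le2\,\mathbb E\Big[t-\sum_jh_j(X_j)\ \Big|\ X\in B\Big].$$

*Proof.* Condition on $X\in B$. By exchangeability, all swaps of $[X,\hat X]$ almost surely have their first vector in $B$. Hence $\sum_j\max\{h_j(X_j),h_j(\hat X_j)\}\le t$. Take expectations, using $2\max\{u,u'\}=u+u'+|u-u'|$. ∎

Let $X$ be uniform on $\{\pm1\}^d$ with $d$ odd, and let $B=\{\sum_jx_j\le-1\}$ be the lower half of the population. By the proposition, an exact sampler changes on average at most $\mathbb E|\Sigma_d|-1$ coordinates of a sample in $B$.

Algorithm 1 attains this value with $R=\infty$ and the global knockoff $\tilde X=-X$. As $k$ decreases from $d$, the largest probe sum $k+\sum_{j\notin K_k}X_j$ starts at $d$ and drops in steps of $0$ or $2$. The algorithm stops when it equals $-1$, so the inequality in the proof is an equality.

For $d=313$, the best exact knockoff thus changes about $13.1$ coordinates, or 4.2% of them. The covariance matrix gives no warning of this: on $B$ it equals $I-\mathbb E[X\mid B]\,\mathbb E[X\mid B]^\top$, and its smallest eigenvalue is about $0.36$. The obstruction therefore differs from the spectral one that Li & Fithian (2021) found for fixed-design knockoffs.

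## 5. Theoretical Analysis of Curtailment

**Curtailment as a Local Swap** For $\xi\in\{\pm1\}^d$, let $x(\xi)_j$ be the larger of $X_j,\tilde X_j$ if $\xi_j=1$, and the smaller otherwise. Exchangeability means that
$$[X,\tilde X]=[x(\xi),x(-\xi)],$$
where $\xi$ is uniform and independent of the unordered pairs $\{X_j,\tilde X_j\}$. Where $X_j=\tilde X_j$, we toss a coin for $\xi_j$. The probes are $x(\eta^l)$, with $\eta^l$ uniform and independent of each other, of $\xi$ and of the pairs. For $R=\infty$, the $\eta^l$ list the whole cube.

For the analysis, we run the sampler on samples outside $B$ as well, setting $K=\emptyset$ if no set passes. Let $\mathcal G$ be generated by the unordered pairs, the labels, the $\eta^l$, the set $K$ and $\xi_{-K}$.

**Lemma 5.1.** *Given $\mathcal G$, the vector $\xi_K$ is uniform. Moreover, $\mathbb P(K\ne\emptyset,\ X\notin B)\le d/(R+1)$.*

*Proof.* Fix the pairs, the labels and the $\eta^l$. The event $K=K_k$ involves only the tests of sets containing $K_k$, and none of these reads $\xi_{K_k}$. Changing $\xi$ on $K$ therefore leaves $K$ unchanged. This is the defining property of a local swap in Gimenez & Zou (2019), and it gives the first claim.

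For finite $R$ and $k\ge1$, condition on the pairs, the labels and $\xi_{-K_k}$. Then $X$ and the $R$ points tested for $K_k$ are i.i.d. The chance that $X$ is the only one outside $B$ is at most $1/(R+1)$. Sum over $k$. For $R=\infty$, the point $X$ is itself tested. ∎

Appendix A.2 derives Theorem 3.2 from this lemma.

**Repeated Resampling in a Polytope** Given the unordered pairs, every additive score is an affine function of $\xi$. Whatever the feature distribution, an $N$-score region thus becomes an intersection of $N$ half-spaces in a uniform Boolean cube.

**Theorem 5.2.** *Let $D\subset\{\pm1\}^d$ be an intersection of $N$ half-spaces. Let $J$ contain each coordinate independently with probability $\rho$. Draw the coordinates outside $J$ uniformly, and let $F$ be the subcube they determine.*

*(a) If $M\ge3$ points $\xi^1,\dots,\xi^M$ are drawn independently and uniformly from $F$, then*
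$$\mathbb P(\xi^1,\dots,\xi^M\in D)\ge\mu(D)-2\sqrt{\rho L\log M}.$$

*(b) We have $\mathbb P(F\subset D)\ge\mu(D)-\rho\sqrt{2dL}$.*

The proof is in Appendix A.3. Following Kane (2014), it splits the complement of $D$ according to the first violated constraint. It then bounds the law of the worst point for each constraint by a hypercontractive inequality.

*Proof of Theorem 3.3.* Condition on the unordered pairs. Let $D$ be the set of $\xi_{-j}$ for which both values of $\xi_j$ give a point of $B$. For each score only the worse value of $\xi_j$ matters, so $D$ is an intersection of $N$ half-spaces.

Put $J=\{j'\ne j:U_{j'}\le\rho\}$. Suppose that $U_j\le\rho$, that $\xi_{-j}\in D$, and that $\xi_{-j}$ stays in $D$ when $\xi_J$ is replaced by each $\eta^l_J$. Then $X\in B$, and $J\cup\{j\}$ is one of the sets $K_k$ and passes. Hence $j\in K$. By Theorem 5.2 with $M=R+1$, these conditions hold with probability at least $\rho(\mu(D)-\varepsilon)$, where
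$$\varepsilon=\min\big\{\rho\sqrt{2dL},\ 2\sqrt{\rho L\log(R+1)}\big\}.$$
Multiply by $\mathbf 1\{X_j\ne\tilde X_j\}$ and average over the pairs to get $v_j\ge\rho(a_j-\varepsilon)$. Each of the choices
$$\rho=\frac{a_j}{2\sqrt{2dL}},\qquad \rho=\frac{a_j^2}{16L\log(R+1)}\quad(R<\infty)$$
makes $\varepsilon\le a_j/2$. The larger one gives the result. ∎

Theorem 3.4 is proved in Appendices A.4 and A.5.

## 6. Discussion

Knockoffs can be conditioned on a score-defined region using only a global sampler. For a fixed number of scores, exact exchangeability can cost a factor $\sqrt d$ in effective sample size. Allowing a small additive term in the FDR bound reduces the cost to a logarithm. In the range of Theorem 3.4(b), that logarithm cannot be removed.

Our lower bounds are worst-case over regions, and they concern a single knockoff matrix generated sample by sample. They do not apply to conditional randomization tests or to group knockoffs. We have not optimized the dependence on $a_j$ or the number of probes, and the region must be fixed before the data are seen.

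## A. Proofs

### A.1 Proof of Proposition 3.1

Let $P$ be the law of the data and $P'$ its image under swapping column $j$. Let $P''$ have the same features as $P$, with responses generated using $\hat X_j$ in place of $X_j$. Then
$$\mathrm{TV}(P',P'')\le2n\delta,\qquad \mathrm{KL}(P\,\|\,P'')=2n\beta_j^2v_j.$$
Since $P'(W_j>0)=P(W_j<0)$, we have $2P(W_j>0)\le1+\mathrm{TV}(P,P')$. Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $G=\{K\ne\emptyset\}\cup\{X\in B\}$. This event belongs to $\mathcal G$, because $\mathcal G$ determines $X$ when $K=\emptyset$. Swapping $S$ in $[X,\hat X]$ flips $\xi_{S\cap K}$. By Lemma 5.1, the pair is therefore exchangeable given $G$, and $\mathbb P(G\setminus\{X\in B\})\le d/R$. This proves $\delta$-exactness.

For the FDR bound we build an ideal dataset. Obtain $\xi'$ from $\xi$ by replacing the coordinates in $K\cap\mathcal H_0^B$ with fresh fair signs. Keep the samples on which $G$ holds, with features $[X,\hat X]$ and a response drawn from $p(\cdot\mid x(\xi'))$.

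Given $\mathcal G$, $\xi'$ and this response, the signs $\xi_{K\cap\mathcal H_0^B}$ are still uniform. The ideal dataset is therefore invariant under swaps of null features. By (2), the filter has $\mathrm{FDR}^B\le q$ on it.

Now pass from $\xi$ to $\xi'$ by replacing the coordinates of $K\cap\mathcal H_0^B$ in increasing order. Given $\mathcal G$, each of the at most $d+1$ points on this path has the same law as $\xi$. By Lemma 5.1, the chance that $K\neq\emptyset$ and the path leaves $B$ is at most
$$\frac{d(d+1)}{R+1}\le\frac{2d^2}{R}.$$
Outside that event, $G$ holds exactly when $X\in B$, and Definition 2.1 gives $p(\cdot\mid x(\xi'))=p(\cdot\mid X)$. The actual and ideal datasets can thus be coupled to agree except with probability $2nd^2/R$. ∎

### A.3 Proof of Theorem 5.2

We use Bonami's (1970) two-point inequality. For a fair sign $\xi$, real $u$ and $r\ge2$,
$$\|1+u\xi\|_r^2\le1+(r-1)u^2.\tag{3}$$
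The next lemma is a mixed-norm consequence of it. Eldan et al. (2022) prove a related inequality for random restrictions.

**Lemma A.1.** *Let $g\ge0$ on $\{\pm1\}^d$ and $g_J=\mathbb E[g\mid\xi_J]$. If $r\ge2$ and $s=1+\rho(r-1)\le2$, then $\mathbb E_J\|g_J\|_r^s\le\|g\|_s^s$.*

*Proof.* For $d=1$, scale so that $g=1+u\xi$ with $|u|\le1$. By (3) and concavity, the left side is at most
$$1-\rho+\rho\big(1+(r-1)u^2\big)^{s/2}\le1+\frac{s(s-1)}2u^2\le\mathbb E(1+u\xi)^s.$$
The last step holds because $\binom{s}{2k}\ge0$ for $1\le s\le2$.

For $d>1$, fix $J'=J\setminus\{1\}$. Let $\Gamma(\xi_1)$ be the $L^r$ norm, in the variables $\xi_{J'}$, of $\mathbb E[g\mid\xi_1,\xi_{J'}]$. If $1\in J$, then $\|g_J\|_r=\|\Gamma\|_r$. Otherwise Minkowski's inequality gives $\|g_J\|_r\le\mathbb E\Gamma$. The case $d=1$ therefore yields
$$\mathbb E\big[\|g_J\|_r^s\mid J'\big]\le\mathbb E_{\xi_1}\Gamma(\xi_1)^s.$$
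Average over $J'$ and apply induction for each value of $\xi_1$. ∎

Let $\mathcal M$ be the $M$ points in case (a), and the whole of $F$ in case (b). Let $E$ be the event $\mathcal M\not\subset D$, and put $\alpha=1-\mu(D)$. Partition the complement of $D$ into sets $A_1,\dots,A_N$ according to the first violated constraint.

Let $\zeta^i$ maximize the $i$th linear form over $\mathcal M$. Break ties by the smallest index in case (a), and toward $+1$ in each coordinate in case (b).

On $E$, let $i$ be the first constraint violated anywhere in $\mathcal M$. Then $\zeta^i$ violates constraint $i$ and satisfies all earlier ones. Hence
$$\mathbb P(E)\le\sum_i\mathbb P(\zeta^i\in A_i).$$

Suppose that for some $\gamma\ge0$ and $\kappa\in[0,1)$,
$$\mathbb P(\zeta^i\in A_i)\le e^\gamma\mu(A_i)^{1-\kappa}\quad\text{for all }i.\tag{4}$$
Concavity gives $\mathbb P(E)\le e^\gamma N^\kappa\alpha^{1-\kappa}\le e^\gamma N^\kappa(\alpha+\kappa)$. Since $e^{-u}\mathbb P(E)\ge\mathbb P(E)-u$ for $u\ge0$, we obtain
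$$\mathbb P(E)\le\alpha+\gamma+\kappa L.\tag{5}$$
It remains to establish (4) in each case.

*Case (a).* Put $\theta=\sqrt{\rho L\log M}$. We may assume $0<\theta\le1/2$. Take $r=(\log M)/\theta\ge2$, so that $\rho r=\theta/L\le1$, and let $s$ be as in Lemma A.1.

The points of $\mathcal M$ share their coordinates outside $J$. By linearity, the index of the maximizer does not depend on those coordinates. With $g=\mathbf 1_{A_i}$, this gives
$$\mathbb P(\zeta^i\in A_i)=\mathbb E\,g_J(\zeta^i_J)\le\mathbb E\max_{l\le M}g_J(\xi^l_J)\le M^{1/r}\,\mathbb E_J\|g_J\|_r\le M^{1/r}\mu(A_i)^{1/s}.$$
The last step uses Jensen's inequality and Lemma A.1. Thus (4) holds with $\gamma=\theta$ and $\kappa=1-1/s\le\theta/L$. By (5), $\mathbb P(E)\le\alpha+2\theta$.

*Case (b).* We may assume $0<\rho\sqrt{2dL}\le1$, so that $r=\sqrt{2L/d}/\rho\ge2$. The coordinates of $\zeta^i$ are independent with means $\pm\rho$. By (3), its density has $L^r(\mu)$ norm at most $e^{r\rho^2d/2}$. Hölder's inequality gives (4) with $\gamma=r\rho^2d/2$ and $\kappa=1/r$. By (5), $\mathbb P(E)\le\alpha+\rho\sqrt{2dL}$. ∎

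### A.4 Proof of Theorem 3.4(a)

We use random half-spaces, as Kane (2014) does for his lower bound on average sensitivity. We need the standard binomial estimate
$$\mathbb P(\Sigma_k\ge u\sqrt k)\ge ce^{-Cu^2},\qquad 0\le u\le\sqrt k.\tag{6}$$
For $w_1,\dots,w_N\in\{\pm1\}^d$, numbers $t,\lambda$, and $x\in\mathbb R^d$, define
$$m_i(x)=t-\langle w_i,x\rangle,\qquad m=\min_im_i,\qquad Z_\lambda=\sum_ie^{-\lambda m_i},\qquad \psi=\max\{\log Z_\lambda,\ 2\lambda m\}.$$
The region is $B=\{m\ge0\}$. The next lemma says that a typical point of $B$ is close to some facet, and close to only a few.

**Lemma A.2.** *If $L\le cd$, one can choose the $w_i$, $t$ and $\lambda\asymp\sqrt{L/d}$ so that $\mu(B)\ge3/4$ and $\mu(\psi>u\mid B)\le Ce^{-cu}$ for all $u\ge0$.*

*Proof.* Write $b(s)=\mathbb P(\Sigma_d=s)$. Let $t$ be the largest support point with $\mathbb P(\Sigma_d\ge t)\ge1/(10N)$. Hoeffding's inequality, (6) and the central limit theorem give $t\asymp\sqrt{dL}$ and $\sqrt d\le t\le d/4$, provided $L/d$ is small enough.

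The ratio $b(s+2)/b(s)$ equals $(d-s)/(d+s+2)$. It is at most $1-t/d$ for $s\ge t$, and at least $e^{-12t/d}$ for $t\le s\le2t$. Summing,
$$c\,b(t)\frac dt\le\mathbb P(\Sigma_d>t)<\frac1{10N}\le\mathbb P(\Sigma_d\ge t)\le b(t)\frac dt.$$
Put $\lambda=3t/d$, so that $Nb(t)\asymp\lambda$. The same ratio formula gives $b(s-2)\le e^\lambda b(s)$ for $s\le t$.

Choose the $w_i$ independently and uniformly. For each fixed $x$ in the cube, the $\langle w_i,x\rangle$ are i.i.d. copies of $\Sigma_d$. Hence $\mathbb P(x\in B)\ge9/10$, and
$$\mathbb E\big[Z_\lambda(x)\mathbf 1_{x\in B}\big]\le N\sum_{k\ge0}b(t-2k)e^{-2\lambda k}\le\frac{Nb(t)}{1-e^{-\lambda}}\le C.$$
The distribution function $\Phi$ of $\Sigma_d$ is log-concave on its support, so
$$\mathbb P(m(x)\ge2k)=\Phi(t-2k)^N\le\Big(\frac{\Phi(t-2)}{\Phi(t)}\Big)^{kN}\le e^{-kNb(t)}\le e^{-c\lambda k}.$$
These two bounds give $\mathbb E[e^{c\psi(x)}\mathbf 1_{x\in B}]\le C$.

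Now average over $x$. By Markov's inequality, $\mu(B)<3/4$ with probability at most $0.4$, and $\int_Be^{c\psi}d\mu>10C$ with probability at most $0.1$. Fix $w_i$ for which neither event occurs. ∎

Fix this region. Part (a) follows from the next lemma, whose extra generality is needed for part (b). Given an index $j_0$, let $x^\circ$ be $x$ with coordinate $j_0$ set to zero.

**Lemma A.3.** *Suppose that, for some $j_0$, the law of $[X^\circ,\hat X^\circ]$ given $X\in B$ is within total variation $\delta$ of an exchangeable law. Then $\bar v\le C/\Lambda(1/\delta)+C\delta^c$.*

*Proof.* Work conditionally on $X\in B$. We may assume that $\ell=\log(1/\delta)$ exceeds a large constant, since the claim is otherwise trivial. The case $\delta=0$ follows by taking a limit.

Couple $[X^\circ,\hat X^\circ]$ with an exchangeable pair $[X',\hat X']$ so that they differ with probability at most $\delta$. After rounding coordinatewise, we may assume that $X'$ and $\hat X'$ vanish at $j_0$ and have signs elsewhere. Setting a coordinate to zero moves each $m_i$ by one. Hence
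$$\mathbb P(m(X')<-1)\le\delta,\qquad\mathbb P(\psi(X')>u)\le Ce^{-cu}+\delta.\tag{7}$$

Let $\varphi(k)=\min\{k,\sqrt{k\ell}\}$. There is an absolute $c_1\in(0,1]$ such that
$$\mathbb P(\Sigma_k\ge c_1\varphi(k))>\sqrt\delta\quad\text{for all }k\ge0.\tag{8}$$
For $k<\ell/2$ this follows from $2^{-k}>\sqrt\delta$, and for larger $k$ it follows from (6).

Since $L/d$ is small, we may assume $\lambda\le c_1/4$. Put $k_0=\lfloor c_1^2\ell/(16\lambda^2)\rfloor$. Then
$$2\lambda^2k\le\tfrac12c_1\lambda\varphi(k)\quad\text{for }k\le k_0,\qquad\lambda\varphi(k_0)\ge c\ell.\tag{9}$$

Take the first $k_0$ coordinates on which $X'$ and $\hat X'$ differ, or all of them if there are fewer. Let $F$ be the subcube through $X'$ spanned by these coordinates, with dimension $k$ and center $z$. By exchangeability, $X'$ is uniform on $F$ given $F$.

By (7) and Markov's inequality, the following both hold except with probability $Ce^{-cu}+3\sqrt\delta$:

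1. At most a fraction $\sqrt\delta$ of $F$ has $m<-1$.
2. More than half of $F$ has $\psi\le u$.

The first property forces the center to be far from every facet. On $F$, the value of $m_i$ is distributed as $m_i(z)-\Sigma_k$. By (8),
$$m(z)\ge c_1\varphi(k)-1.\tag{10}$$

The second property forces the center to be near some facet. It provides two opposite vertices of $F$ with $\psi\le u$, so $Z_\lambda(z)\le e^u$ by convexity. It also gives $Z_{2\lambda}\ge e^{-2\lambda m}\ge e^{-u}$ on half of $F$. The average of $Z_{2\lambda}$ over $F$ equals $\cosh(2\lambda)^kZ_{2\lambda}(z)$. Therefore
$$\tfrac12e^{-u}\le e^{2\lambda^2k}Z_{2\lambda}(z)\le e^{2\lambda^2k-\lambda m(z)}Z_\lambda(z)\le e^{2\lambda^2k-\lambda m(z)+u}.$$
Combining this with (9) and (10) gives $\tfrac12c_1\lambda\varphi(k)\le2u+1$. After changing constants,
$$\mathbb P(\lambda\varphi(k)\ge u)\le Ce^{-cu}+3\sqrt\delta\quad\text{for all }u\ge0.$$
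It follows that
$$\mathbb Ek\le\sum_{i=1}^d\big(Ce^{-c\lambda\varphi(i)}+3\sqrt\delta\big)\le\frac C\lambda+\frac C{\lambda^2\ell}+3d\sqrt\delta.$$

The vectors $X'$ and $\hat X'$ differ in more than $k$ places only if $k=k_0$. By (9), this has probability at most $C\delta^c$. Accounting for $j_0$ and the coupling, we get $d\bar v\le1+\mathbb Ek+Cd\delta^c$. Substituting $\lambda\asymp\sqrt{L/d}$ proves the lemma. ∎

### A.5 Proof of Theorem 3.4(b)

Put $\tau=4/\sqrt n$ and $k=\lceil1/q\rceil$. If fewer than $k$ features have contrast at least $\tau$, then $\bar v\le1/(qd)+\tau$. This suffices, because $\tau\le1/d\le1/\Lambda(n)$. Assume from now on that at least $k$ features have contrast at least $\tau$.

Let $\Pi$ be the law of $[X,\hat X]$ given $X\in B$. Call a set $S$ *quiet* if swapping it moves $\Pi$ by at most $\tau$ in total variation.

**Claim.** *For any $j\ne j'$, one of $\{j\}$, $\{j'\}$ and $\{j,j'\}$ is quiet.*

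Suppose not. Let $Y$ be an injective real encoding of $X_{-\{j,j'\}}$, so that $j$ and $j'$ are null. Designate $j$, $j'$ and $k-2$ other features of contrast at least $\tau$. Define statistics as follows.

1. Use $Y$ to orient every column pair other than $j,j'$, so that its first column matches the decoded values.
2. Among the four orientations of $j$ and $j'$, choose the one with strictly largest likelihood under $\Pi$.
3. For a designated feature, set its statistic to $1$ if the input has the chosen orientation and to $-1$ if it has the opposite one. Set it to $0$ if the two columns coincide.

All other statistics are zero, and $W=0$ if step 1 or step 2 is impossible. The reoriented dataset is unchanged by swaps of the input, so these statistics have the required sign property.

Two laws at total variation greater than $\tau$ have Hellinger affinity at most $1-\tau^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. A given wrong orientation ties or beats the true one with probability at most
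$$\big(1-\mu(B)\tau^2/2\big)^n\le e^{-6}.$$
The chance that one of the other designated features has identical columns is at most $de^{-n\tau}<0.01$.

So with probability at least $0.98$, exactly $k$ statistics equal $1$ and none is negative. The filter then selects those $k$ features, including $j$ and $j'$. Since $2/k\ge2q/(1+q)\ge3q/2$, we get $\mathrm{FDR}^B\ge1.47q$. This contradicts the assumption and proves the claim.

Choose $j_0$ with $\{j_0\}$ not quiet, or any $j_0$ if all singletons are quiet. For each $j\ne j_0$, either $\{j\}$ or $\{j,j_0\}$ is quiet. In both cases, swapping $j$ moves the law of $[X^\circ,\hat X^\circ]$ by at most $\tau$. By the triangle inequality, this law is within $d\tau$ of its average over all swaps, and that average is exchangeable.

For $n\ge d^C$ with $C$ large enough, $d\tau\le n^{-1/4}$. Lemma A.3 with $\delta=n^{-1/4}$ gives
$$\bar v\le\frac{C}{\Lambda(n)}+Cn^{-c/4}.$$
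Increasing the exponent in $n\ge d^C$ if necessary, we have $n^{-c/4}\le1/d\le1/\Lambda(n)$, which completes the proof. ∎
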